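# Polynomial Rates in Nonparametric IV Regression with an Additive First-Stage Shock: A Poisson Tail Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when nonparametric instrumental variables (IV) regression can converge at a polynomial rate. We consider Hölder classes on the real line and regressors $W=S+V$, where the shock $V$ is nondegenerate and independent of the index $S$ and the instruments jointly. If $S$ has tails lighter than Poisson, no estimator has a polynomial rate in $L^2(P_W)$. This holds for every law of $V$, any number of instruments and any dependence of $S$ on them, even when the first stage is known. With a bounded index the minimax risk is at least a power of $1/\log n$. With a Gaussian index it is at least $\exp(-C\sqrt{\log n}\log\log n)$ for infinitely many $n$. The same lower bounds hold for quantile IV regression.

We obtain converses for mean IV regression with a scalar instrument, a monotone index with a regular density, and Lipschitz or smoother functions. The Poisson threshold is sharp, and so is the Gaussian bound up to the constant $C$. We give a necessary and sufficient condition for a polynomial rate when the index has superpolynomially decaying tails, and exact minimax exponents for regular ordinary smooth shocks. One penalized minimum distance estimator, which does not know the first stage, attains all the upper bounds.

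KEYWORDS: Ill-posed inverse problem, modulus of continuity, unbounded support, link condition, penalized minimum distance, quantile IV regression.

JEL Classification: C13, C14, C26.

## 1 Introduction

The nonparametric instrumental variables (NPIV) model is

$$Y=h_0(W)+U,\qquad E[U|X]=0, \tag{1.1}$$

where $W$ is an endogenous regressor and $X$ is a vector of instruments. Its rate theory distinguishes two cases. In the mildly ill-posed case of degree $a$, a function with $s$ derivatives can be estimated at the rate $n^{-s/(2s+2a+1)}$. In the severely ill-posed case the rate is a power of $1/\log n$. See Hall and Horowitz (2005), Blundell, Chen and Kristensen (2007), Chen and Reiss (2011) and Chen and Christensen (2018). Chen and Pouzo (hereafter CP, 2008) carry this theory to nonsmooth residuals and regressors with unbounded support, and express the rates through a modulus of continuity.

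In these papers, and in recent ones such as Kim et al. (2025) and Baquet and Van Bever (2026), polynomial rates follow from a link or source condition. Such a condition ties the smoothness of $h_0$ to the conditional expectation operator. It leaves open which first stages actually deliver a polynomial rate.

We study this question when

$$W=S+V,\qquad V\text{ is nondegenerate and independent of }(S,X). \tag{1.2}$$

The leading example is the additive first stage $S=\pi(X)$. Our general lower bounds allow any joint law of $(S,X)$, so for them (1.2) says only that the regressor contains some independent additive noise. Averaging over $V$ is a convolution. The analogy with deconvolution (Fan, 1991) therefore suggests a polynomial rate whenever the characteristic function $\varphi$ of $V$ decays polynomially, as it does for Laplace or gamma shocks.

We first show that, for the usual index distributions, *no* shock gives a polynomial rate in $L^2(P_W)$. It suffices that

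$$\frac{-\log \Pr(|S|>R)}{R\log R}\to\infty\quad\text{as }R\to\infty. \tag{1.3}$$

This covers bounded and Gaussian indices, and hence every continuous $\pi$ on a compact instrument support. It also shows that mild ill-posedness is fragile. If arbitrarily small independent noise is added to a bounded regressor, the rate becomes logarithmic at best. The failure is not confined to the tails of the regressor: outside an exceptional set of shock laws, it occurs for estimation at a single point.

Secondly, for a scalar instrument, a monotone index with a regular density and $s\ge1$, we show that $R\log R$ is the exact threshold. In that setting we characterize the designs that have a polynomial rate when the index tails decay faster than every power. We also find the minimax exponents for regular ordinary smooth shocks. Rates of the form $\exp(-c\sqrt{\log n})$ appear, which belong to neither of the two standard cases. The constant $c$ is determined by the complex singularities of $1/\varphi$ and the tails of the loss.

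Finally, we apply the results to gamma shocks, to quantile IV regression and to weighted average derivatives.

The mechanism is simple. The data say almost nothing about $E[h_0(W)|S=x]$ when $x$ lies beyond the sample range of the index. A fast rate therefore forces both the law of $V$ and its convolution inverse to have thin tails. The logarithm of $\varphi$ is then an entire function of slow growth, and under (1.3) this forces $V$ to be constant.

The closest earlier work concerns identification or particular shock laws. Mattner (1993) and D'Haultfœuille (2011) study completeness in location models with large support. Delaigle, Hall and Qiu (2006) study the same convolution operator in Berkson regression, and Meister (2010) obtains logarithmic rates there for normal errors and a bounded design. We know of no earlier rate bound that covers every shock law.

Our tools are classical. The reduction to a modulus follows Donoho and Liu (1991). The entire function argument is a variant of that behind Marcinkiewicz's theorem and Ostrovskii's refinement (Linnik and Ostrovskii, 1977). The scale $R\log R$ is familiar from the tails of infinitely divisible laws (Sato, 1999, Section 26). Our estimator uses a multiscale criterion of the type in Davies and Kovac (2001) and Dümbgen and Spokoiny (2001).

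Section 2 defines the risk and the estimator. Section 3 gives the lower bounds, Section 4 the characterization, and Section 5 the exact exponents. Section 6 contains applications and Section 7 concludes. Proofs are in the appendices.

We write $\langle x\rangle=1+|x|$, $\varphi(t)=E[e^{itV}]$ and $\mathcal F\psi(t)=\int e^{-itx}\psi(x)dx$. For $s>0$ and $k=\lceil s\rceil-1$, the Hölder norm on the real line is

$$\|h\|_{\Lambda^s}=\max_{j\le k}\|h^{(j)}\|_\infty+\sup_{w\ne w'}\frac{|h^{(k)}(w)-h^{(k)}(w')|}{|w-w'|^{s-k}}.$$

For a probability measure $\mu$, $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Positive constants $c,C$ may change from line to line. They may depend on $s$, $\mu$ and the law of $(S,V,X)$, but not on $n$ or $h_0$.

## 2 Minimax Risk and a Penalized Minimum Distance Estimator

ASSUMPTION 2.1. *(i) $\{(Y_i,W_i,X_i)\}_{i=1}^n$ is i.i.d. and $W$ is scalar; (ii) (1.2) holds.*

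We call the law of $(S,V,X)$ the *design*, and hold it fixed. Let $\mathcal H=\{h:\|h\|_{\Lambda^s}\le1\}$. Let $\mathcal P$ contain all models (1.1) with this design, $h_0\in\mathcal H$, and $E[e^{tU}|X]\le e^{t^2}$ for all real $t$. The minimax risk is

$$\mathcal R_n(\mu)=\inf_{\tilde h_n}\sup_{\mathcal P}\left\{E\|\tilde h_n-h_0\|_\mu^2\right\}^{1/2},$$

where estimators may depend on the design. The choice $\mu=P_W$ gives the strong metric of CP. A point mass gives pointwise loss. A rate is *polynomial* if it is $O(n^{-c})$ for some $c>0$.

For upper bounds $X$ will be scalar. Let $N_I$ be the number of $X_i$ in an interval $I$, and define

$$\hat h_n\in\arg\min_h\left\{Q_n(h)+\sqrt{\log n}\,\|h\|_{\Lambda^s}\right\},\qquad Q_n(h)=\max_{I:N_I\ge1}\frac{\left|\sum_{X_i\in I}\{Y_i-h(W_i)\}\right|}{\sqrt{N_I}}. \tag{2.1}$$

The penalty is lower semicompact under locally uniform convergence, so a minimizer exists. We take a measurable one. The only input to (2.1) is $s$. We denote its maximal root mean squared risk over $\mathcal P$ by $\hat{\mathcal R}_n(\mu)$, so that $\mathcal R_n(\mu)\le\hat{\mathcal R}_n(\mu)$.

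## 3 Lower Bounds

A random variable is *lighter than Poisson* if it satisfies (1.3). We call $\{r_n\}$ a *range sequence* if, for all large $n$,

$$\Pr(|S|>r_n)\le 1/n,\qquad r_n\ge\log\log n,\qquad r_{n+1}\le2r_n.$$

For a Gaussian index one can take $r_n=C\sqrt{\log n}$.

### 3.1 Global loss

THEOREM 3.1. *Let assumption 2.1 hold and $s>0$.*

*(1) If $S$ is bounded, then $\mathcal R_n(P_W)\ge c(\log n)^{-s-1/2}$ for all $n\ge3$.*

*(2) For every range sequence there is a $C$ such that $\mathcal R_n(P_W)\ge\exp(-Cr_n\log r_n)$ for infinitely many $n$.*

*(3) If $S$ is lighter than Poisson, then $\limsup_n n^c\,\mathcal R_n(P_W)=\infty$ for every $c>0$.*

The shock need not have a density or any moments. The conclusion includes identified models: if $S=\pi(X)$ has full support and $\varphi$ has no real zero, Wiener's Tauberian theorem identifies $h_0$ in $\mathcal H$.

A polynomial rate also fails at fixed, infinitely smooth functions. For bounded $h$, let $P_h$ be the model

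$$Y=E[h(W)|X]+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }(S,V,X). \tag{3.1}$$

It satisfies (1.1) with $h_0=h$.

COROLLARY 3.1. *Let assumption 2.1 hold and $S$ be lighter than Poisson. For every sequence of estimators $\tilde h_n$ there is a bounded $h$, with bounded derivatives of all orders, such that under $P_h$ the error $\|\tilde h_n-h\|_{P_W}$ is not $O_P(n^{-c})$ for any $c>0$.*

**Remark 3.1.** The weighted Hölder balls of CP, which permit polynomial growth, contain a multiple of $\mathcal H$. The lower bounds therefore apply to them. They also apply to vector regressors when one coordinate satisfies (1.2), by using functions of that coordinate alone.

### 3.2 Local loss

Let $y_*\in[0,\infty]$ be the supremum of those $y>0$ for which $1/\varphi$ extends holomorphically to the strip $|\mathrm{Im}\,z|<y$. Set $y_*=0$ if there is none.

THEOREM 3.2. *Let assumption 2.1 hold, $s>0$, and $\mu$ be any probability measure. Suppose that $y_*<\infty$, or that $V$ is lighter than Poisson. Then for every range sequence there is a $C$ such that $\mathcal R_n(\mu)\ge\exp(-Cr_n)$ for infinitely many $n$. In particular, the rate is not polynomial if $-\log\Pr(|S|>R)/R\to\infty$.*

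**Remark 3.2.** The case $y_*=\infty$ includes the Laplace law, but it is exceptional. Among the mixtures of any two distinct laws, at most countably many have $y_*=\infty$. Indeed, suppose two of them do, with characteristic functions $\varphi_0\ne\varphi_1$. These extend meromorphically, and every other mixture has the form $(1-p)\varphi_0+p\varphi_1$ with $p$ real. By Picard's theorem, $\varphi_0/\varphi_1$ takes all but countably many values away from the poles of $\varphi_0$ and $\varphi_1$. Hence all but countably many mixtures have a complex zero.

## 4 Characterization of Polynomial Rates

ASSUMPTION 4.1. *(i) $s\ge1$; (ii) $X$ is scalar and $S=\pi(X)$ for a strictly monotone $\pi$; (iii) $S$ has a bounded density $g$ that is bounded away from zero on compact sets.*

A *tail function* is a nondecreasing $\Gamma:[0,\infty)\to[0,\infty)$ with $\Gamma(2x)=O(\Gamma(x))$ and $\Gamma(x)/\log x\to\infty$ as $x\to\infty$.

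CONDITION 4.1. *There are $c>0$, an integer $m\ge1$ and functions $k_0,k_1$ such that*

$$\varphi(t)\{\mathcal Fk_0(t)+(it)^m\mathcal Fk_1(t)\}=1\quad\text{for all real }t,$$

$$\int e^{c\Gamma(|w|)}d\mu(w)+\int e^{c\Gamma(|x|)}\{|k_0(x)|+|k_1(x)|\}dx<\infty.$$

The first line says that the law of $V$ has a convolution inverse of finite order. The second says that this inverse and $\mu$ have tails dominated by a power of $e^{-\Gamma}$.

THEOREM 4.1. *Let assumptions 2.1 and 4.1 hold, with $-\log g(x)\asymp\Gamma(|x|)$ as $|x|\to\infty$ for a tail function $\Gamma$. For any probability measure $\mu$, the following are equivalent: (1) $\mathcal R_n(\mu)$ is polynomial; (2) $\hat{\mathcal R}_n(\mu)$ is polynomial; (3) condition 4.1 holds.*

An extremal shock is given by the Dickman law, whose characteristic function is

$$\varphi(t)=\exp\left\{\int_0^1\frac{e^{itx}-1}{x}dx\right\}. \tag{4.1}$$

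COROLLARY 4.1. *Let assumptions 2.1 and 4.1 hold, and let $V$ have the law (4.1).*

*(1) If $-\log g(x)\asymp\Gamma(|x|)$ for a tail function with $\Gamma(x)=O(x\log x)$, then $\hat{\mathcal R}_n(P_W)$ is polynomial.*

*(2) If $S$ is Gaussian, then $\hat{\mathcal R}_n(P_W)\le C\exp(-c\sqrt{\log n}\log\log n)$.*

Suppose, for example, that assumption 4.1 holds with $-\log g(x)\asymp|x|(\log|x|)^b$. By Theorem 3.1 and Corollary 4.1, some nondegenerate shock yields a polynomial rate in $L^2(P_W)$ if and only if $b\le1$.

## 5 Optimal Rates for Ordinary Smooth Shocks

### 5.1 Exact exponents

ASSUMPTION 5.1. *(i) $E|V|^q<\infty$ for some $q>2$; (ii) for some $a>0$ and integer $L\ge1$, $\varphi$ is $L$ times continuously differentiable, $|\varphi(t)|\ge c\langle t\rangle^{-a}$, and $|\varphi^{(l)}(t)|\le C\langle t\rangle^{-a-l}$ for $0\le l\le L$; (iii) for each $0<y<y_*$ and $l=0,1$, $|(1/\varphi)^{(l)}(z)|\le C_y\langle z\rangle^{a-l}$ on $|\mathrm{Im}\,z|\le y$.*

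Define

$$\lambda_\mu=\sup\Big\{\lambda\ge0:\int e^{\lambda|w|}d\mu<\infty\Big\},\qquad q_\mu=\sup\Big\{q\ge0:\int|w|^qd\mu<\infty\Big\},$$

$$\rho=\min\{y_*,\lambda_\mu/2\},\qquad \theta_0=\frac{s}{2s+2a+1}.$$

THEOREM 5.1. *Let assumptions 2.1, 4.1 and 5.1 hold. Each statement below holds for $\mathcal R_n(\mu)$ and for $\hat{\mathcal R}_n(\mu)$.*

*(1) Light tails: if $-\log g(x)\sim\tau|x|^p$ with $\tau>0$ and $p>1$, then*

$$\limsup_n\frac{\log\mathcal R_n(\mu)}{(\tau^{-1}\log n)^{1/p}}=-\rho.$$

*(2) Exponential tails: if $-\log g(x)\sim\tau|x|$ with $\tau>0$, then*

$$\limsup_n\frac{\log\mathcal R_n(\mu)}{\log n}=-\min\{\theta_0,\rho/\tau\}.$$

*(3) Power tails: if $g(x)\asymp\langle x\rangle^{-1-\alpha}$ with $\alpha>0$, and $q_\mu\le2L-1$, then*

$$\limsup_n\frac{\log\mathcal R_n(\mu)}{\log n}=-\min\Big\{\theta_0,\frac{q_\mu}{2(1+\alpha)}\Big\}.$$

Parts (2) and (3) show exactly when the usual exponent $\theta_0$ is correct in these designs. In part (1), with $\rho<\infty$, the exponent does not depend on $s$. Additional smoothness of $h_0$ then gives no first-order gain.

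### 5.2 Relation to link conditions

Lemma 5.2 of CP shows that their approximation condition and polynomial link condition bound the modulus of continuity by a power of $\delta$. The proof of Theorem 3.1 excludes such a bound. Under (1.2) and (1.3), those conditions therefore cannot hold together in $L^2(P_W)$ on a set containing a Hölder ball. This does not contradict any rate theorem that assumes them. It restricts the designs to which such theorems apply.

The singular values of the operator give no warning of the failure.

LEMMA 5.1. *Let assumptions 2.1 and 4.1(ii)(iii) hold, and $|\varphi(t)|\ge c\langle t\rangle^{-a}$ with $a\ge0$. For each $j$ there is a $j$-dimensional subspace of $L^2(P_W)$ on which $\|E[u(W)|X]\|_{L^2(P_X)}\ge cj^{-a}\|u\|_{P_W}$.*

Thus the singular values can decay no faster than polynomially while the minimax rate is not polynomial.

## 6 Applications

### 6.1 Gamma shocks and a Gaussian index

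PROPOSITION 6.1. *Let assumptions 2.1 and 4.1 hold, $S\sim N(0,1)$, and $V$ be gamma with shape $a$ and scale one. Let $\mu$ have compact support. Then:*

*(1) $\limsup_n\log\mathcal R_n(P_W)/\sqrt{2\log n}=-1/2$.*

*(2) If $a$ is not an integer, $\limsup_n\log\mathcal R_n(\mu)/\sqrt{2\log n}=-1$.*

*(3) If $a$ is an integer, $\mathcal R_n(\mu)=n^{-\theta_0+o(1)}$.*

After rescaling, a chi-square shock therefore permits a polynomial local rate exactly when its number of degrees of freedom is even.

### 6.2 Quantile IV regression

Fix $\gamma\in(0,1)$ and replace (1.1) by $\Pr(Y\le h_0(W)|X)=\gamma$, as in Horowitz and Lee (2007) and CP. Define the minimax risk over $h_0\in\mathcal H$ and all conditional densities of $Y$ given $(W,X)$ that satisfy this restriction, are at most one, and are at least $\min(\gamma,1-\gamma)/2$ on $[-1,1]$.

PROPOSITION 6.2. *Theorems 3.1 and 3.2 hold for this minimax risk.*

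### 6.3 Weighted average derivatives

If $W$ has a smooth density $f_W$ and $b$ is a smooth weight with compact support, then $E[b(W)h_0'(W)]=\int\ell h_0$ with $\ell=-(bf_W)'$. Severini and Tripathi (2012) give a range condition that is necessary for regular root-$n$ estimation of such functionals. The next result excludes every polynomial rate.

PROPOSITION 6.3. *Let assumption 2.1 hold, $-\log\Pr(|S|>R)/R\to\infty$, and $|\varphi(t)|\ge c\langle t\rangle^{-a}$. Suppose $1/\varphi$ has no meromorphic extension to the plane. If $\ell$ is bounded, compactly supported and not almost everywhere zero, then no estimator of $\int\ell h_0$ has a polynomial rate uniformly over $\mathcal P$.*

This covers the design of Proposition 6.1(2). In that design, with $X=S$, the unweighted average derivative equals $E[XY]$ and is root-$n$ estimable. Trimming by a compactly supported weight removes this property.

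## 7 Conclusion

When the regressor contains an independent additive shock, the smoothness of the shock does not decide whether NPIV estimation has a polynomial rate. In $L^2(P_W)$, an index lighter than Poisson rules out such a rate for every shock, and this threshold is sharp.

The results have three limitations. They do not cover first stages without an independent additive component. For unbounded indices, the general lower bounds hold along a subsequence of sample sizes. The upper bounds concern mean IV regression with a scalar instrument and a monotone index.

## A The Modulus of Continuity

Let $Tu(x)=E[u(x+V)]$. Then $E[u(W)|X]=E[Tu(S)|X]$, and $T$ multiplies $e^{itx}$ by $\varphi(t)$. Suppose $\varphi$ has no real zero, $\psi$ is real, continuous and integrable, and $\mathcal F\psi/\varphi$ is integrable. Define

$$T^{-1}\psi(x)=\frac1{2\pi}\int e^{itx}\frac{\mathcal F\psi(t)}{\varphi(t)}dt.$$

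This function is real and $T(T^{-1}\psi)=\psi$. For integrable $k$ and bounded $u$, Fubini's theorem gives $(Tk)*u=k*(Tu)$. Put

$$\omega(\delta)=\sup\{\|u\|_\mu:u\in\mathcal H,\ E[Tu(S)^2]\le\delta^2\},\qquad\omega_n=\omega(n^{-1/2}).$$

LEMMA A.1. *$\mathcal R_n(\mu)\ge\omega_n/4$.*

PROOF: For $h\in\mathcal H$, Hoeffding's lemma shows that the model (3.1) belongs to $\mathcal P$. Let $u\in\mathcal H$ and $E[Tu(S)^2]\le1/n$. By Jensen's inequality, the Kullback–Leibler divergence between $P_u^n$ and $P_0^n$ is at most $1/2$. By Pinsker's inequality, so is their total variation distance. Under one of the two laws, any estimator has error at least $\|u\|_\mu/2$ with probability at least $1/4$. *Q.E.D.*

LEMMA A.2. *There is a $c_0>0$ such that $\omega(\delta)<c_0\langle t\rangle^{-s}$ implies $|\varphi(t)|>\delta$.*

PROOF: For small $c_0\le1/2$, the functions $u_1=2c_0\langle t\rangle^{-s}\cos(t\,\cdot)$ and $u_2=2c_0\langle t\rangle^{-s}\sin(t\,\cdot)$ lie in $\mathcal H$ and satisfy $|Tu_i|\le|\varphi(t)|$. Their squared norms sum to $4c_0^2\langle t\rangle^{-2s}$. Hence $|\varphi(t)|\le\delta$ implies $\omega(\delta)\ge c_0\langle t\rangle^{-s}$. *Q.E.D.*

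Consequently a polynomial $\omega_n$ gives $|\varphi(t)|\ge c\langle t\rangle^{-a}$ for some $a>0$. If only $\omega_n=O((\log n)^{-2s})$, taking $\log n$ to be a large multiple of $\langle t\rangle^{1/2}$ gives

$$|\varphi(t)|\ge\exp(-C\langle t\rangle^{1/2})\quad\text{for all real }t. \tag{A.1}$$

Suppose $\varphi$ has no real zero. Call a real continuous $\psi\not\equiv0$ *admissible* if it is supported in $[-1,1]$ and $\langle t\rangle^{s+3}\mathcal F\psi(t)/\varphi(t)$ is bounded. Then $\kappa=T^{-1}\psi$ is a nonzero element of $\Lambda^s\cap L^2$. Set

$$D_\psi(x)=\int\kappa(w-x)^2d\mu(w).$$

LEMMA A.3. *Let $\psi$ be admissible.*

*(1) $D_\psi(x)\le C_\psi\,\omega(\delta)^2$ whenever $\Pr(|S-x|\le1)\le\delta^2$.*

*(2) If $\Gamma\ge0$ is nondecreasing and $\int D_\psi(x)e^{\Gamma(|x|)}dx<\infty$, then for some finite $B$,*

$$\int\kappa(z)^2e^{\Gamma((|z|-B)_+)}dz+\int e^{\Gamma((|w|-B)_+)}d\mu(w)<\infty.$$

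PROOF: For (1), take $u=\kappa(\cdot-x)/\max\{\|\kappa\|_{\Lambda^s},\|\psi\|_\infty\}$. Then $u\in\mathcal H$ and $|Tu|\le1_{[x-1,x+1]}$.

For (2), the hypothesis says that $\iint\kappa(z)^2e^{\Gamma(|w-z|)}dz\,d\mu(w)$ is finite. So the integral in $z$ is finite for some $w_0$, and the integral in $w$ is finite for some $z_0$ with $\kappa(z_0)\ne0$. Take $B=\max(|w_0|,|z_0|)$. *Q.E.D.*

LEMMA A.4. *Under (A.1), admissible functions exist. If also $y>0$ and $\int D_\psi(x)e^{2y|x|}dx<\infty$ for every admissible $\psi$, then $y_*\ge y$ and $\lambda_\mu\ge2y$.*

PROOF: By Ingham (1934), there is a real smooth $\psi$ supported in $[-1,1]$ with $\int\psi=1$ and $|\mathcal F\psi(t)|\le C\exp(-|t|^{3/4})$. Each $\psi_b=\psi(\cdot/b)$, $0<b\le1$, is admissible.

Lemma A.3(2) gives $\lambda_\mu\ge2y$. With the Cauchy–Schwarz inequality, it also shows that $\mathcal F(T^{-1}\psi_b)$ is holomorphic on $|\mathrm{Im}\,z|<y$. The meromorphic function $\mathcal F(T^{-1}\psi_b)/\mathcal F\psi_b$ equals $1/\varphi$ on the real line, so it does not depend on $b$. At any given $z$, $\mathcal F\psi_b(z)=b\,\mathcal F\psi(bz)\ne0$ for small $b$. The function therefore has no pole. *Q.E.D.*

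LEMMA A.5. *If (A.1) holds, $y_*=\infty$ and $V$ is lighter than Poisson, then $V$ is degenerate.*

PROOF: For each $A>0$, $E\exp\{A|V|\log(e+|V|)\}$ is finite. Young's inequality gives $rv\le Av\log(e+v)+Ae^{r/A}$ for $r,v\ge0$. So $\varphi$ is entire and

$$\log|\varphi(z)|\le C_A+Ae^{|z|/A}.$$

Since $1/\varphi$ is also entire, $\varphi$ has no zero. Let $G$ be the entire logarithm of $\varphi(z)\varphi(-z)$ with $G(0)=0$. The Borel–Carathéodory inequality gives

$$|G(z)|\le2\max_{|\zeta|=2|z|}\mathrm{Re}\,G(\zeta)\le C_A'e^{2|z|/A}.$$

As $A$ is arbitrary, $G(z)/z$ is entire of exponential type zero. On the real line $G=\log|\varphi|^2$, so (A.1) gives $G(t)/t\to0$ as $|t|\to\infty$.

An entire function of exponential type zero that is bounded on the real line is constant (Boas, 1954, Section 6.2). Hence $G\equiv0$ and $|\varphi|\equiv1$ on the real line, so $V$ is degenerate. *Q.E.D.*

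## B Lower Bounds

By Lemma A.1, it suffices to prove each bound for $\omega_n$.

PROOF OF THEOREM 3.2: Suppose that, for every $A$, $\omega_n\le e^{-Ar_n}$ for all large $n$. Since $r_n\ge\log\log n$, (A.1) holds.

For large $|x|$, let $n(x)$ be the largest $n$ with $r_n<|x|-1$. Then $n(x)\to\infty$ as $|x|\to\infty$, and

$$r_{n(x)}\ge(|x|-1)/2,\qquad\Pr(|S-x|\le1)\le1/n(x). \tag{B.1}$$

By Lemma A.3(1), $D_\psi(x)=O(e^{-A|x|})$ for every $A$ and every admissible $\psi$. Lemma A.4 gives $y_*=\infty$. By Lemma A.5, $V$ is not lighter than Poisson. This contradicts the hypothesis.

For the last assertion, let $q_n=\inf\{R\ge0:\Pr(|S|>R)\le1/n\}$ and $L_n=\log n$. The tail condition gives $q_n=o(L_n)$. Then

$$r_n=\max\Big\{\log\log n,\ L_n\sup_{j\ge n}(q_j/L_j)\Big\} \tag{B.2}$$

is a range sequence with $r_n=o(L_n)$. *Q.E.D.*

PROOF OF THEOREM 3.1: (1) If $\varphi$ has a real zero, Lemma A.2 bounds $\omega_n$ away from zero. Assume it has none.

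Let $[m_1,m_2]$ be the smallest interval supporting $S$, and let $v_1<v_2$ be support points of $V$. Then $w_i=m_i+v_i$ are support points of $W$. Put $b=\min\{1,(v_2-v_1)/8\}$, $N=\lceil\log n\rceil$, $\Delta=eN/b$ and

$$\psi(x)=\left\{\frac{\sin(ex/b)}{ex/b}\right\}^N.$$

Then $\mathcal F\psi$ is continuous and supported in $[-\Delta,\Delta]$. Also $\psi(0)=1$, and $|\psi(x)|\le1/n$ for $|x|\ge b$.

Let $\kappa=T^{-1}\psi$. It vanishes at infinity, so $M=\|\kappa\|_\infty$ is attained at some $z_0$. Moreover $M\ge|T\kappa(0)|=1$. Bernstein's inequality gives $\|\kappa\|_{\Lambda^s}\le C_1\Delta^sM$ with $C_1\ge1$, and $|\kappa(z)|\ge M/2$ for $|z-z_0|\le1/(2\Delta)$.

Each interval $[w_i-b,w_i+b]$ has positive $P_W$-measure and is covered by $O(\Delta)$ intervals of length $1/\Delta$ centered in it. It therefore contains a point $w_i'$ with

$$\Pr\{|W-w_i'|\le1/(2\Delta)\}\ge c/\Delta.$$

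The points $x_i=w_i'-z_0$ are at least $m_2-m_1+6b$ apart. One of them, say $x_j$, is thus at distance at least $b$ from $[m_1,m_2]$. The function $u=\kappa(\cdot-x_j)/(C_1\Delta^sM)$ lies in $\mathcal H$ and satisfies

$$|Tu(S)|\le1/n\ \text{ almost surely},\qquad\|u\|_{P_W}\ge c\Delta^{-s-1/2}.$$

(2) Suppose that, for every $A$, $\omega_n\le\exp(-Ar_n\log r_n)$ for all large $n$. As in the preceding proof, (A.1) holds and $y_*=\infty$. By (B.1) and Lemma A.3(1), $D_\psi(x)=O(\exp(-A|x|\log|x|))$ for every $A$. Lemma A.3(2) and Markov's inequality then show that $W$ is lighter than Poisson.

Choose $B$ with $\Pr(|S|\le B)>0$. By independence,

$$\Pr(|W|>R)\ge\Pr(|S|\le B)\Pr(|V|>R+B).$$

So $V$ is also lighter than Poisson. By Lemma A.5 it is degenerate, a contradiction.

(3) Condition (1.3) gives $q_n=o(L_n)$ for $L_n=\log n/\log\log n$. With this $L_n$, (B.2) is a range sequence with $r_n\log r_n=o(\log n)$. Apply (2). *Q.E.D.*

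PROOF OF COROLLARY 3.1: Suppose the claim fails. Then the Fréchet space $C_b^\infty$ of bounded functions with all derivatives bounded is the union of the sets

$$E_k=\left\{h:P_h\big(\|\tilde h_n-h\|_{P_W}>n^{-1/k}\big)\le1/8\text{ for all }n\ge k\right\}.$$

Each $E_k$ is closed, by Fatou's lemma and continuity of $h\mapsto P_h^n$ in total variation. By Baire's theorem, there are $k$, $h_*$, $s$ and $\eta\in(0,1]$ such that $h_*+\eta u\in E_k$ for all $u\in C_b^\infty$ with $\|u\|_{\Lambda^s}\le1$.

If also $E[Tu(S)^2]\le1/n$, the laws $P_{h_*}^n$ and $P_{h_*+\eta u}^n$ are within total variation $1/2$. For $n\ge k$ the estimator is then within $n^{-1/k}$ of both functions with positive probability. Thus $\eta\|u\|_{P_W}\le2n^{-1/k}$.

For a general $u$ in the definition of $\omega_n$, apply this bound to mollifications of $u/2$, which converge uniformly. It follows that $\omega_n=O(n^{-1/k})$. This contradicts the proof of Theorem 3.1(3). *Q.E.D.*

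## C Convergence Rates

Write $\hat u=\hat h_n-h_0$ and

$$\epsilon_n(x)=\min\Big\{1,\ \frac{\log n}{n\inf_{|x'-x|\le2}g(x')}\Big\}.$$

LEMMA C.1. *Let assumptions 2.1, 4.1 and 5.1(i) hold, and let $T$ map $\Lambda^s$ boundedly into $\Lambda^\beta$ for some $\beta>0$. Uniformly over $\mathcal P$, there is an event $\mathcal E$ with $E[\|\hat u\|_\infty^21_{\mathcal E^c}]=O(n^{-2})$ on which $\|\hat u\|_{\Lambda^s}\le7$ and*

$$\sup_{|x'-x|\le1}|T\hat u(x')|\le C\epsilon_n(x)^{\beta/(2\beta+1)}\quad\text{for all }x.$$

PROOF: *Step 1.* Condition on the instruments. Intervals select at most $n^2$ sets of observations, so $\Pr\{Q_n(h_0)>z\}\le2n^2e^{-z^2/4}$. With probability $1-O(n^{-4})$ we have $Q_n(h_0)\le5\sqrt{\log n}$. Comparing the objective at $\hat h_n$ and $h_0$ then gives $\|\hat h_n\|_{\Lambda^s}\le6$ and

$$\Big|\sum_{X_i\in I}\hat u(W_i)\Big|\le11\sqrt{N_I\log n}\quad\text{for all }I. \tag{C.1}$$

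Since $\pi$ is monotone, this also holds for intervals of the index.

*Step 2.* Let $J\subset[x,x+1]$ be an interval containing $N\ge1$ of the $S_i$. Define

$$Z_J=\sup_{u\in\mathcal H}\Big|\sum_{S_i\in J}\{u(W_i)-Tu(S_i)\}\Big|.$$

Functions in $\mathcal H$ are 1-Lipschitz, so integration by parts gives

$$Z_J\le\int\Big|\sum_{S_i\in J}\big[1\{W_i\le w\}-\Pr(W_i\le w|S_i)\big]\Big|dw.$$

The conditional mean of $Z_J$ is thus at most

$$\sqrt N\int\Pr(|V|\ge|w-x|-1)^{1/2}dw\le C\sqrt N,$$

because $q>2$. Changing one $V_i$ changes $Z_J$ by at most 2. The bounded differences inequality and a union bound give $Z_J\le C\sqrt{N\log n}$ for all such $J$, with probability $1-O(n^{-4})$.

By (C.1) and the intermediate value theorem, each such $J$ then contains a point $x_J$ with

$$|T\hat u(x_J)|\le C\sqrt{\log n/N}. \tag{C.2}$$

*Step 3.* For large $n$, divide the line into $\lfloor n/(40\log n)\rfloor$ intervals of equal $P_S$-measure $p$. By Chernoff's bound, all contain at least $np/2$ observations with probability $1-O(n^{-4})$. Every interval with $P_S(J)\ge4p$ then contains at least $nP_S(J)/4$ observations. Let $\mathcal E$ be the intersection of the events in Steps 1–3.

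*Step 4.* Fix $|x'-x|\le1$ and $0<b\le1$, and put $k=\lceil\beta\rceil-1$. Divide $[x',x'+b]$ into $2k+1$ equal intervals and apply (C.2) to every other one. This gives $k+1$ points separated by at least $b/(2k+1)$. On $[x',x'+b]$, the function $T\hat u$ is within $Cb^\beta$ of a polynomial of degree $k$. If $\epsilon_n(x)/b$ is below a small constant, Step 3 applies, and Lagrange interpolation gives

$$|T\hat u(x')|\le C\{b^\beta+\sqrt{\epsilon_n(x)/b}\}.$$

Otherwise the same bound follows from $|T\hat u|\le7$. Take $b=\epsilon_n(x)^{1/(2\beta+1)}$.

Finally, $\|\hat u\|_\infty\le2+Q_n(h_0)/\sqrt{\log n}$ has a bounded fourth moment. The Cauchy–Schwarz inequality gives the bound on $\mathcal E^c$. *Q.E.D.*

LEMMA C.2. *Let assumptions 2.1 and 4.1 hold, and let condition 4.1 hold for a tail function $\Gamma$. If $R\ge4$ and $g\ge n^{-1/2}$ on $[-R-2,R+2]$, then $\hat{\mathcal R}_n(\mu)\le C\{n^{-c}+e^{-c\Gamma(R)}\}$.*

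PROOF: The functions $\mathcal Fk_i$ are smooth. Hence so is $\varphi$, and $V$ has all moments. Lemma C.1 applies with $\beta=1$, and on $\mathcal E$ it gives $|T\hat u|\le Cn^{-1/7}$ on $[-R,R]$.

Let $H$ be a smooth density supported in $[-1,1]$, and $H_b=b^{-1}H(\cdot/b)$ for $b\le1$. By condition 4.1,

$$H_b*\hat u=(k_0*H_b+k_1*H_b^{(m)})*T\hat u.$$

Since $\hat u$ is Lipschitz on $\mathcal E$, for $|w|\le R/4$ we obtain

$$|\hat u(w)|\le Cb+Cb^{-m}\{n^{-1/7}+e^{-c\Gamma(R/2)}\}.$$

Take $b^{m+1}$ equal to the larger term in braces. The region $|w|>R/4$ has $\mu$-measure at most $Ce^{-c\Gamma(R/4)}$. The doubling property of $\Gamma$ completes the proof. *Q.E.D.*

PROOF OF THEOREM 4.1: Clearly (2) implies (1).

Suppose (3) holds. For large $R$, $-\log g\le C_1\Gamma(R)$ on $[-R-2,R+2]$. Let $R$ be the largest power of two with $C_1\Gamma(R)\le(\log n)/2$. Then $\Gamma(R)\ge c\log n$, and Lemma C.2 gives (2).

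Suppose (1) holds. By Lemmas A.1 and A.2, $\omega(\delta)\le C\delta^c$ and $|\varphi(t)|\ge c\langle t\rangle^{-a}$ for some $a>0$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one near zero. For an integer $m\ge a+s+3$, use the standard parametrix

$$\psi_1(x)=\chi(x)\frac{x_+^{m-1}}{(m-1)!},\qquad\psi_0=\delta_0-\psi_1^{(m)}, \tag{C.3}$$

where $\delta_0$ is the point mass at zero. Then $\psi_0$ is smooth and $\mathcal F\psi_0+(it)^m\mathcal F\psi_1=1$. Both functions are admissible, and $k_i=T^{-1}\psi_i$ satisfy the identity in condition 4.1.

Since $\Pr(|S-x|\le1)\le Ce^{-c\Gamma(|x|)}$, Lemma A.3(1) gives $D_{\psi_i}(x)\le Ce^{-c\Gamma(|x|)}$. Every positive power of $e^{-\Gamma(|x|)}$ is integrable. Lemma A.3(2), doubling and the Cauchy–Schwarz inequality now give the integrability in condition 4.1. *Q.E.D.*

PROOF OF COROLLARY 4.1: The function (4.1) is entire and has no zero. We have

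$$\int_0^1\frac{1-\cos tx}{x}dx\le C+2\log\langle t\rangle,\qquad\int_0^1\frac{e^{|y|x}-1}{x}dx\le e^{|y|}.$$

Hence $|1/\varphi(t+iy)|\le C\langle t\rangle^2\exp(e^{|y|})$ and $E[e^{yV}]\le\exp(e^{|y|})$.

Use (C.3) with $m=4$. Then $|\mathcal F\psi_i(t+iy)|\le Ce^{|y|}\langle t\rangle^{-4}$. Shifting the contour in $k_i=T^{-1}\psi_i$ gives

$$|k_i(x)|\le C\exp(-y|x|+y+e^y)\quad\text{for all }y\ge0.$$

For $|x|\ge1$, take $y=\log|x|$ here and in Chernoff's bound for $V$. Both $|k_i(x)|$ and $\Pr(|V|>|x|)$ are $O(\exp(-\tfrac12|x|\log|x|))$.

For any tail function, $\Gamma(|S+V|)\le C\{1+\Gamma(|S|)+\Gamma(|V|)\}$. So in (1), condition 4.1 holds with $\mu=P_W$, and Theorem 4.1 applies. In (2), it holds with $\Gamma(x)=x\log(e+x)$. Apply Lemma C.2 with $R$ a small multiple of $\sqrt{\log n}$. *Q.E.D.*

LEMMA C.3. *Let assumptions 2.1, 4.1 and 5.1 hold. Let $v(x)=e^{y|x|}$ with $0<y<y_*$, or $v(x)=\langle x\rangle^\nu$ with $0\le\nu<L-1/2$. For every $0<\theta<\theta_0$,*

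$$\hat{\mathcal R}_n(\mu)\le C\|v\|_\mu\sup_x\frac{\epsilon_n(x)^\theta}{v(x)}+\frac Cn.$$

PROOF: Let $K$ be smooth and supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,M$, where $M>s+a+L$. Put $K_j=2^jK(2^j\cdot)$ for $j\ge0$, $K_{-1}=0$, and $\Delta_j=K_j-K_{j-1}$. We first show that

$$\int|T^{-1}K_j|\,v\le C2^{ja}. \tag{C.4}$$

For $j\ge1$, $\mathcal F\Delta_j(z)=H(2^{-j}z)$ with $H(z)=\mathcal FK(z)-\mathcal FK(2z)$. This function vanishes to order at least $M+1$ at zero. It and its derivatives decrease rapidly in horizontal strips.

Let $m_j=\mathcal F\Delta_j/\varphi$. Assumption 5.1(ii) gives $|(1/\varphi)^{(l)}(t)|\le C\langle t\rangle^{a-l}$ for $l\le L$. By the Leibniz rule,

$$\|m_j^{(l)}\|_{L^2}\le C2^{j(a-l+1/2)},\qquad 0\le l\le L,\ j\ge0.$$

Plancherel's theorem gives $\|\langle2^jx\rangle^LT^{-1}\Delta_j\|_{L^2}\le C2^{j(a+1/2)}$. The Cauchy–Schwarz inequality then gives $\int|T^{-1}\Delta_j|\langle x\rangle^\nu dx\le C2^{ja}$.

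For the exponential weight, note that $e^{\pm yx}T^{-1}\Delta_j$ has Fourier transform $m_j(t\pm iy)$. Repeat the argument with $L=1$ and $\nu=0$, using assumption 5.1(iii). Since $a>0$, summing over the levels up to $j$ proves (C.4).

The same calculation applies to $\varphi$ times the $j$-th member of a smooth dyadic partition of unity, and bounds the $L^1$ norm of its kernel by $C2^{-ja}$. So $T$ maps the Besov space $B^s_{\infty,\infty}$ boundedly into $B^{s+a}_{\infty,\infty}$. Lemma C.1 therefore applies for every $\beta<s+a$.

Choose $a<a'<\beta<s+a$ with $(\beta-a')/(2\beta+1)\ge\theta$. On $\mathcal E$, the vanishing moments and Lemma C.1 give

$$|\Delta_j*T\hat u(x)|\le C\min\{2^{-j\beta},\epsilon_n(x)^{\beta/(2\beta+1)}\}\le C2^{-ja'}\epsilon_n(x)^\theta. \tag{C.5}$$

Telescoping $K_j*K_j*\hat u$ gives

$$\hat u=\sum_{j\ge0}\{T^{-1}(K_j+K_{j-1})\}*\Delta_j*T\hat u. \tag{C.6}$$

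Combine (C.4)–(C.6) with $v(x)\le v(w)v(w-x)$. This yields $|\hat u(w)|\le Cv(w)\sup_x\{\epsilon_n(x)^\theta/v(x)\}$ on $\mathcal E$. *Q.E.D.*

PROOF OF THEOREM 5.1: *Upper bounds.* The risk is bounded, so there is nothing to prove when the claimed exponent is zero. Otherwise we apply Lemma C.3.

In (1), let $r_n=(\tau^{-1}\log n)^{1/p}$, $0<y<\rho$ and $0<\eta<1$. For large $n$, $\epsilon_n(x)\le n^{-c}$ on $|x|\le(1-\eta)r_n$. Elsewhere $1/v(x)\le e^{-y(1-\eta)r_n}$. The latter term dominates because $r_n=o(\log n)$. Let $y\uparrow\rho$ and $\eta\downarrow0$.

In (2), take $\theta<\min(\theta_0,\rho/\tau)$ and $\theta\tau<y<\rho$. In (3), take $\theta<\min\{\theta_0,q_\mu/(2+2\alpha)\}$ and $\nu=(1+\alpha)\theta$. In both cases $\|v\|_\mu<\infty$ and $\epsilon_n(x)^\theta\le C(\log n/n)^\theta v(x)$.

*Lower bound involving $\rho$.* Let $p\ge1$ and $r_n=(\tau^{-1}\log n)^{1/p}$. Suppose $\mathcal R_n(\mu)=O(e^{-yr_n})$ for some $y>\rho$. For large $|x|$, choose $n=\lfloor1/\Pr(|S-x|\le1)\rfloor$, so that $r_n\sim|x|$. By Lemmas A.1 and A.3(1), $\int D_\psi(x)e^{2y'|x|}dx<\infty$ for $\rho<y'<y$ and all admissible $\psi$. Lemma A.4 gives $\rho\ge y'$, a contradiction.

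*Lower bound involving $\theta_0$.* Let $\psi\not\equiv0$ be smooth and supported in $(0,1)$, with vanishing moments of orders $0,\dots,\lceil a\rceil$. Put $b=n^{-1/(2s+2a+1)}$ and $u_l(w)=\psi(w/b-l-z)$ for integers $l$. The average of $\sum_l\|u_l\|_\mu^2$ over $z\in[0,1]$ is $\int\psi^2$. Choose $z$ and a finite set of indices for which the sum is at least half of this.

For small $c$, the functions $cb^s\sum_l\xi_lu_l$ with signs $\xi_l$ lie in $\mathcal H$. Plancherel's theorem and boundedness of $g$ give $E[Tu_l(S)^2]\le Cb^{2a+1}$. For small $c$, changing one sign therefore changes the sample law (3.1) by Kullback–Leibler divergence at most $1/2$. The $u_l$ have disjoint supports, so Assouad's argument (Tsybakov, 2009, Section 2.7) gives $\mathcal R_n(\mu)\ge cn^{-\theta_0}$.

*Lower bound involving $q_\mu$.* Let $\psi\not\equiv0$ be smooth and supported in $(-1,1)$, and $\kappa=T^{-1}\psi$. The Fourier transform of each $\kappa^{(j)}$ lies in $L^2$ together with its derivative, so $\kappa^{(j)}\in L^1$. For $x_l=z+2l$,

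$$\sup_w\sum_l|\kappa^{(j)}(w-x_l)|\le\|\kappa^{(j)}\|_{L^1}+\|\kappa^{(j+1)}\|_{L^1}.$$

Hence $h=c\sum_l\xi_l\kappa(\cdot-x_l)\in\mathcal H$ for small $c$ and all signs.

Draw the signs independently and uniformly. Under (3.1), the data do not involve $\xi_l$ if $(x_l-1,x_l+1)$ contains no $S_i$. This event has probability at least $1/2$ when $|x_l|\ge R:=Cn^{1/(1+\alpha)}$. The expected posterior variance, integrated against $\mu$, is therefore at least $(c^2/2)\sum_{|x_l|\ge R}D_\psi(x_l)$. Averaging over $z\in[0,2]$ gives

$$\mathcal R_n(\mu)^2\ge c\int_{|x|\ge R}D_\psi(x)dx\ge c'\mu\{|w|\ge R+B\},$$

where $B$ satisfies $\int_{-B}^B\kappa^2>0$. Thus $\mathcal R_n(\mu)=O(n^{-\theta})$ implies $q_\mu\ge2(1+\alpha)\theta$. *Q.E.D.*

PROOF OF LEMMA 5.1: Let $\psi$ range over the span of $j$ disjoint translates in $[0,1]$ of a fixed smooth bump rescaled to width $1/j$. Its Sobolev norm satisfies $\|\psi\|_{H^a}\le Cj^a\|\psi\|_{L^2}$. This follows by scaling for integer $a$ and by interpolation otherwise. Since $W$ has a bounded density, Plancherel's theorem gives

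$$\|T^{-1}\psi\|_{P_W}\le C\|\psi\|_{H^a}\le Cj^a\{E[\psi(S)^2]\}^{1/2}.$$

Finally, $E[T^{-1}\psi(W)|X]=\psi(S)$. *Q.E.D.*

## D Applications

PROOF OF PROPOSITION 6.1: Here $1/\varphi(z)=(1-iz)^a$, and assumption 5.1 holds. We have $y_*=1$ for noninteger $a$ and $y_*=\infty$ for integer $a$. Also $\lambda_{P_W}=1$ and $\lambda_\mu=\infty$. Theorem 5.1(1) gives (1) and (2).

For integer $a$, $T^{-1}$ is a differential operator, so $T^{-1}K_j$ is supported in $[-1,1]$. Equations (C.4)–(C.6) give $|\hat u(w)|\le C\sup_{|x-w|\le1}\epsilon_n(x)^\theta$ on $\mathcal E$ for every $\theta<\theta_0$. This proves the upper bound in (3). The lower bound $cn^{-\theta_0}$ was proved above for any bounded $g$. *Q.E.D.*

PROOF OF PROPOSITION 6.2: Let $M=2/\min(\gamma,1-\gamma)$, $u\in\mathcal H$ and $m(X)=E[u(W)|X]$. Given $(W,X)$, let $Y$ have density

$$M^{-1}\left[1-m(X)\{1_{[-2,-1)}(y)-1_{(1,2]}(y)\}\right]\quad\text{on }[-M\gamma,M(1-\gamma)].$$

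It satisfies the required bounds, and

$$\Pr(Y\le u(W)|X)=\gamma-m(X)/M+m(X)/M=\gamma.$$

Its chi-square divergence from the law with $u=0$ is $2E[m(X)^2]/M\le E[Tu(S)^2]/2$. Lemma A.1 therefore holds for the quantile model. The proofs of Theorems 3.1 and 3.2 use the statistical model only through that lemma. *Q.E.D.*

PROOF OF PROPOSITION 6.3: Take a smooth admissible $\psi$, let $\kappa=T^{-1}\psi$, and put $d(x)=\int\ell(w)\kappa(w-x)dw$. Suppose a uniform polynomial rate is attainable. The arguments of Lemmas A.1 and A.3(1), with loss $|\int\ell u|$, give

$$|d(x)|\le C\Pr(|S-x|\le1)^c.$$

So $d$ decays faster than every exponential, and $\mathcal Fd$ is entire. On the real line,

$$\mathcal Fd(t)=\frac{\mathcal F\ell(t)\,\mathcal F\psi(-t)}{\varphi(-t)}.$$

The numerator is a nonzero entire function. Hence $1/\varphi$ extends meromorphically to the plane, a contradiction. *Q.E.D.*
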